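# Undecidability of Stability for Scalar Diffusion Adaptive Filters with Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Liu and Guo established the stability of the diffusion least mean square (DLMS) algorithm for jointly exciting signals, without independence or stationarity, when the combination weights are symmetric and non-negative. We ask which other averaging weights have this property, and answer the question for a scalar parameter. We give a necessary and sufficient condition, and prove that no algorithm can check it. The problem is undecidable for every fixed number $N\ge1400$ of sensors, even for rational weights that produce the exact network average in two rounds. It is also NP-hard to approximate the largest safe step size within any constant factor. For independent and identically distributed (i.i.d.) signals, the corresponding stability question is decidable. As a consequence of the main result, it is undecidable whether the products of the matrices obtained from one given matrix by setting some of its rows to zero are bounded.

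## 1. INTRODUCTION

In a diffusion adaptive filter, each sensor combines the estimates of its neighbors and then corrects the result with its own measurement [1]. An attraction of this scheme is that its stability depends little on the combination weights. For independent signals and non-negative weights, this was made precise by Tu and Sayed [2].

Chen, Liu and Guo [3] removed the independence and stationarity assumptions by using the conditional excitation theory of [4]. For symmetric stochastic weights on a connected graph, they obtained exponential stability for all step sizes in $(0,1)$ and all jointly exciting signals. In their Remark 2.6 they attribute this to a "shrink" property of the weight matrix, which they distinguish from its ability to reach consensus. Later analyses, from [5] to the recent work [6], allow more general excitation or communication, but keep the weights non-negative.

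Averaging itself requires neither symmetry nor non-negativity. The fastest averaging weights often have negative entries [7], and signed combiners have been used in diffusion filters [8]. This leads to the question: *exactly which averaging matrices satisfy the conclusion of the theorem in [3], and can they be recognized?*

The closest earlier results concern general products of matrices. Kozyakin [9] showed that the stability of desynchronized systems has no semialgebraic criterion, and Toker [10] proved NP-hardness of robust stability for parameter-varying systems. Blondel and Tsitsiklis [11] proved that the boundedness of all products of two matrices is undecidable, and Blondel and Canterini [12] obtained this in fixed dimension. In [11] and [12], one switch selects an entire matrix. In DLMS there is only one matrix, and each sensor scales its own row independently of the others. For non-negative matrices, such independence makes the joint spectral radius computable in polynomial time [13]. We know of no earlier undecidability result for independently scaled rows.

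We treat a scalar unknown parameter, and our results have three main features. (i) The filter is stable for all jointly exciting signals exactly when the average error, started from agreement, can never exceed its initial size. This is also equivalent to a shrink property in a suitable norm. (ii) This condition is undecidable, whereas its counterpart for i.i.d. signals is decidable. The main new step is a construction in which a group of sensors gains nothing toward instability unless its members switch together. (iii) The difficulty extends beyond the exact stability boundary: even a constant-factor estimate of the largest safe step size is NP-hard to obtain.

Section 2 states the results, and Sections 3–5 prove them. Section 6 gives a three-sensor example, and Section 7 concludes.

We write $(\cdot)'$ for the transpose, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for a vector of ones, $e_i$ for a coordinate vector, and $J=\mathbf 1\mathbf 1'/N$. The arithmetic mean of the entries of a vector $v$ is $\langle v\rangle$. Norms without a subscript are Euclidean. Finally, $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and $[a=6]$ is $1$ if $a=6$ and $0$ otherwise.

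## 2. SIGNED DLMS & MAIN RESULTS

Each of $N$ sensors observes $y_k^i=\varphi_k^i\theta_k+v_k^i$, where the parameter $\theta_k$, the regressor $\varphi_k^i$ and the noise $v_k^i$ are scalars. The algorithm of [3] is

$$\vartheta_k^i=\sum_{j=1}^N a_{ij}\hat\theta_k^j,\qquad \hat\theta_{k+1}^i=\vartheta_k^i+\mu_i\frac{\varphi_k^i}{1+(\varphi_k^i)^2}\,(y_k^i-\varphi_k^i\vartheta_k^i). \tag{1}$$

We require only that the weights $A=(a_{ij})$ compute averages.

**Condition 2.1.** The matrix $A$ is real and $A^k\to J$. In particular, $A\mathbf 1=\mathbf 1$ and $\mathbf 1'A=\mathbf 1'$.

The homogeneous part of the error equation of (1) is

$$x_{k+1}=F(p_k)x_k,\qquad F(p)\triangleq(I-\operatorname{diag}p)A, \tag{2}$$

where the *gains* are $p_k^i=\mu_iq_k^i$, with $q_k^i=(\varphi_k^i)^2/(1+(\varphi_k^i)^2)$. We call $(Ax)_i$ the *input* of sensor $i$.

As in [3], [4], let $S^o$ be the class of random sequences $a_k\in[0,1]$ such that $E\prod_{t=j+1}^k(1-a_t)\le C\lambda^{k-j}$ for all $k\ge j\ge 0$, for some $C>0$ and $\lambda\in(0,1)$.

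**Condition 2.2.** The regressors are adapted to a filtration $\{\mathcal F_k\}$, and for some integer $h\ge1$ we have $\{\lambda_k\}\in S^o$, where

$$\lambda_k=E[b_{k+1}\mid\mathcal F_{kh}],\qquad b_{k+1}=\frac1{N(1+h)}\sum_{t=kh+1}^{(k+1)h}\sum_{i=1}^Nq_t^i. \tag{3}$$

For $h=1$, this is the joint excitation condition of [3]. All the results below remain true if $h=1$ is imposed.

**Definition 2.1.** Equation (2) is *$L_r$-exponentially stable* if there are $C>0$ and $\lambda\in(0,1)$ such that $E\|F(p_k)\cdots F(p_{j+1})\|^r\le C\lambda^{k-j}$ for all $k\ge j\ge 0$.

**Definition 2.2.** The matrix $A$ is *$\gamma$-stable* if (2) is $L_2$-exponentially stable for all step sizes $\mu_i\in(0,\gamma)$ and all regressors satisfying Condition 2.2. The *critical step size* $\mu^*(A)$ is the supremum of such $\gamma$, or $0$ if there is none.

For a scalar parameter, the conclusion of Theorem 2.1 in [3] is $1$-stability. Let $\mathcal P_\gamma$ be the set of all finite products of the matrices $F(p)$, $p\in\{0,\gamma\}^N$, including the empty product $I$.

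**Theorem 2.1.** Let Condition 2.1 hold and let $0<\gamma\le1$. The following are equivalent.

(a) $A$ is $\gamma$-stable.

(b) $|\langle\Phi\mathbf 1\rangle|\le1$ for every $\Phi\in\mathcal P_\gamma$.

(c) $\mathcal P_\gamma$ is bounded.

(d) For each $\mu\in(0,\gamma)$ there are $c>0$ and a vector norm whose induced matrix norm satisfies $\|F(p)\|_{(\mu)}\le e^{-c\|p\|_1}$ for all $p\in[0,\mu]^N$.

If these hold, the stability in (a) holds in $L_r$ for every $r\ge1$. If they fail, (2) has an exponentially growing solution for a common step size $\mu<\gamma$ and some deterministic, periodic, strictly positive regressors.

**Remark 2.1.** Under Condition 2.1, either hypothesis on the weights in [3] suffices alone. If $A$ is symmetric, each $F(p)$ with $p\in\{0,1\}^N$ is non-expansive in the Euclidean norm. If $A$ is non-negative, the same holds in the maximum norm. In both cases (c) gives $1$-stability. The next theorem describes what happens when both hypotheses are removed.

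**Theorem 2.2.** Fix a rational $\gamma\in(0,1]$ and an integer $N\ge1400$. No algorithm decides whether a given rational $N\times N$ matrix with

$$A\mathbf 1=\mathbf 1,\qquad A^2=J \tag{4}$$

is $\gamma$-stable.

For $\gamma=1$, any fixed $\varepsilon>0$ and every sufficiently large fixed $N$, the problem remains undecidable under the additional restriction $\sum_j(a_{ij})_-\le\varepsilon$ for all $i$.

**Remark 2.2.** Matrices satisfying (4) have $A^k=J$ for $k\ge2$, so they satisfy Condition 2.1 and all have the spectrum $\{1,0,\dots,0\}$. Instability always has a finite certificate, namely a product violating (b). By Theorem 2.2, the length of the shortest certificate has no computable bound in terms of $A$.

**Corollary 2.1.** Fix $N\ge1400$. Given a rational $N\times N$ matrix $A$, consider the matrices $DA$ with $D$ diagonal and $D_{ii}\in\{0,1\}$. It is undecidable whether their products are bounded, and whether their joint spectral radius is at most $1$.

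**Theorem 2.3.** For each fixed rational $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mu^*(A)\ge1$ from $\mu^*(A)\le\varepsilon$ among rational matrices satisfying (4), with $N$ part of the input. Hence, unless P = NP, no polynomial-time algorithm approximates $\mu^*(A)$ within a constant factor.

The undecidability depends on admitting the general signals of [3], as the following observation shows.

**Proposition 2.1.** Given a rational $A$ satisfying Condition 2.1 and a rational $\gamma\in(0,1]$, it is decidable whether (2) is $L_2$-exponentially stable for all $\mu_i\in(0,\gamma)$ and all temporally i.i.d. vectors $(\varphi_k^1,\dots,\varphi_k^N)$ that are not almost surely zero.

**Remark 2.3.** All the results concern a scalar parameter. If vector regressors always lie along coordinate axes, as in the simulation of [3], the error equation splits into equations of the form (2). We make no claim for general vector regressors.

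## 3. PROOFS OF THEOREM 2.1 AND PROPOSITION 2.1

We begin with four lemmas. Condition 2.1 and $0<\gamma\le1$ are assumed throughout.

**Lemma 3.1.** ([4]; see also [3, Lemma 3.4]). Let $\{a_k\}$ and $\{b_k\}$ be adapted to $\{\mathcal G_k\}$, with $b_k\in[0,1]$ and $E[b_{k+1}\mid\mathcal G_k]\ge a_k$. If $\{a_k\}\in S^o$, then $\{b_k\}\in S^o$.

**Lemma 3.2.** If (b) fails, then $\mathcal P_\gamma$ contains a matrix of spectral radius greater than $1$, and the periodic regressors described in Theorem 2.1 exist.

*Proof.* Let $|\langle\Phi\mathbf 1\rangle|>1$. The matrices $A^L\Phi$ belong to $\mathcal P_\gamma$ and converge to $J\Phi$, which has the eigenvalue $\langle\Phi\mathbf 1\rangle$. Thus $\rho(A^L\Phi)>1$ for large $L$.

By continuity, we can move all the gains in this product into $(0,\gamma)$ while keeping its spectral radius above $1$. Choose $\mu<\gamma$ larger than all these gains, put $\varphi_k^i=\sqrt{p_k^i/(\mu-p_k^i)}$, and repeat periodically. □

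**Lemma 3.3.** Statement (b) implies (c).

*Proof.* Since $F(\gamma e_j)\mathbf 1=\mathbf 1-\gamma e_j$, applying (b) to $\Phi$ and to $\Phi F(\gamma e_j)$ gives $|\langle\Phi e_j\rangle|\le2/\gamma$ for all $\Phi\in\mathcal P_\gamma$. Moreover,

$$\langle F(\gamma e_i)x\rangle=\langle x\rangle-\gamma(Ax)_i/N.$$

Taking $x=\Phi e_j$, we get $|(A\Phi)_{ij}|\le4N/\gamma^2$. Every nonempty product has the form $(I-\operatorname{diag}p)A\Phi$, so $\mathcal P_\gamma$ is bounded. □

**Lemma 3.4.** Statement (c) implies (d).

*Proof.* Following [14], define the norm $\|x\|_*=\sup_{\Phi\in\mathcal P_\gamma}\|\Phi x\|$. All elements of $\mathcal P_\gamma$, and hence also $J$, have induced norm at most $1$. As $L\to\infty$, we have $A^LF(\gamma e_i)A^L\to(1-\gamma/N)J$. Fix $L$ such that

$$\|A^LF(\gamma e_i)A^L\|_*\le1-\frac{\gamma}{2N},\qquad i=1,\dots,N. \tag{5}$$

Take deterministic gains $p_k\in[0,\mu]^N$, and let $\zeta_k^i$ be independent Bernoulli variables with means $p_k^i/\gamma$. Since $F$ is affine,

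$$F(p_{t+L})\cdots F(p_{t-L})=E\big[F(\gamma\zeta_{t+L})\cdots F(\gamma\zeta_{t-L})\big].$$

The event that $\zeta_t^i$ is the only nonzero variable in this window has probability at least $(p_t^i/\gamma)(1-\mu/\gamma)^{N(2L+1)}$. These events are disjoint for different $i$. By (5),

$$\|F(p_{t+L})\cdots F(p_{t-L})\|_*\le1-c_1\|p_t\|_1,\qquad c_1=\frac{(1-\mu/\gamma)^{N(2L+1)}}{2N}.$$

Now consider the times $1,\dots,n$. Windows whose centers lie in one residue class modulo $2L+1$ are disjoint. Some class carries at least the fraction $1/(2L+1)$ of $\sum_{t=L+1}^{n-L}\|p_t\|_1$, and the terms omitted at the two ends sum to at most $2LN$. With $c=c_1/(2L+1)$, we obtain

$$\|F(p_n)\cdots F(p_1)\|\le C\exp\Big(-c\sum_{t=1}^n\|p_t\|_1\Big), \tag{6}$$

where $C$ is independent of $n$ and of the gains. The norm required in (d) is

$$\|x\|_{(\mu)}=\sup\ e^{c\sum_t\|p_t\|_1}\|F(p_n)\cdots F(p_1)x\|,$$

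with the supremum over $n\ge0$ and $p_1,\dots,p_n\in[0,\mu]^N$. □

**Proof of Theorem 2.1.** Positive periodic regressors satisfy Condition 2.2 with $h=1$. Thus Lemma 3.2 gives (a)⇒(b) and the last assertion. Lemmas 3.3 and 3.4 give (b)⇒(c)⇒(d).

Assume (d), take $\mu=\max_i\mu_i$, and fix $r\ge1$. Since $p_t^i\ge(\min_l\mu_l)q_t^i$, there are $C,c_2>0$ such that

$$\|F(p_k)\cdots F(p_{j+1})\|^r\le C\prod_l e^{-c_2b_l}.$$

Here $l$ runs over the blocks of (3) contained in $[j+1,k]$, of which there are at least $(k-j)/h-2$.

Since $b_l\le h/(1+h)$, we have $1-b_l\ge e^{-(1+h)b_l}$. Therefore $e^{-c_2b_l}\le(1-b_l)^\eta$ with $\eta=\min\{1,c_2/(1+h)\}$. By Jensen's inequality, the expectation of the right-hand side above is at most $C\,(E\prod_l(1-b_l))^\eta$. This decays exponentially by Lemma 3.1. □

**Proof of Proposition 2.1.** For i.i.d. gains, $L_2$-exponential stability is equivalent to the existence of a positive definite $Q$ with $Q-E[F(p)'QF(p)]$ positive definite. Sufficiency follows by iteration. For necessity, take $Q=\sum_{n\ge0}E[\Phi_n'\Phi_n]$, where $\Phi_n$ is the product of $n$ factors.

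The gain distributions in question are exactly those with nonzero mean and compact support in $[0,\gamma)^N$. The matrix inequality depends only on $Ep$ and $Epp'$. By Carathéodory's theorem, it suffices to consider distributions with at most $N^2+N+1$ atoms. The assertion that a suitable $Q$ exists for all such atoms and probabilities is a first-order sentence over the reals with rational coefficients. It is decidable by Tarski's theorem [15]. □

## 4. PROOF OF THEOREM 2.2

The combination step preserves the sum of the errors. The adaptation step lowers this sum at sensors with positive input and raises it at sensors with negative input. We will build groups of sensors whose reduction of the sum can be refunded one step later, with a full refund only if the whole group acts together. Such groups can then select matrices in a product at no net cost.

For a word $\sigma=a_1\cdots a_\ell$ over $\{1,\dots,5\}$, write $T_\sigma=T_{a_\ell}\cdots T_{a_1}$. The first lemma is a standard quadratic encoding of Post's correspondence problem; compare [12].

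**Lemma 4.1.** Fix a rational $\delta>0$. Consider rational $7\times7$ matrices $T_1,\dots,T_5$ and vectors $\alpha,\beta\in\mathbb Q^7$, each having absolute entries that sum to at most $\delta$, with

$$T_a\mathbf 1=0,\qquad \mathbf 1'T_a=0,\qquad \mathbf 1'\alpha=0.$$

It is undecidable whether $\beta'T_\sigma\alpha>0$ for some nonempty word $\sigma$.

*Proof.* Neary [16] proved that, given five pairs of words $(\pi_a,\tau_a)$, it is undecidable whether $\pi_{a_1}\cdots\pi_{a_\ell}=\tau_{a_1}\cdots\tau_{a_\ell}$ for some nonempty $\sigma$. We may take these words over the digits $\{1,2\}$, so that a word is determined by its value $\operatorname{val}(\cdot)$ in base $3$. Starting from $(X,Y,Z)=(0,0,1)$, appending the pair $a$ is the linear map

$$(X,Y,Z)\mapsto\big(3^{|\pi_a|}X+\operatorname{val}(\pi_a)Z,\ 3^{|\tau_a|}Y+\operatorname{val}(\tau_a)Z,\ Z\big).$$

It induces a linear map on the six quadratic monomials. The expression $Z^2-2(X-Y)^2$ is linear in these monomials, and it is positive exactly when the two words agree.

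Identify $\mathbb R^6$ with the zero-sum subspace of $\mathbb R^7$ by appending minus the sum of the entries. Extend the maps by $T_a\mathbf 1=0$, and let $\alpha,\beta$ represent the initial vector and the functional. Multiplying the data by small positive rationals gives the size bounds and changes no sign. □

We now construct the network. Fix integers $m\ge7$ and $N\ge200m$, take data as in Lemma 4.1 with $\delta=1/(10m)$, and put

$$\kappa=\frac{1+7/m}{\gamma},\qquad L=N-49-6m\ge187m.$$

Divide the sensors into groups $G_0,\dots,G_6$ of size $7$, groups $R_1,\dots,R_6$ of size $m$, and $L$ remaining sensors. The group $G_0$ serves as a reference, $G_1,\dots,G_5$ select letters, and $G_6$ starts and ends a word. The group $R_a$ provides the refund for $G_a$.

For $x\in\mathbb R^N$, let $x^{(a)}\in\mathbb R^7$ be its restriction to $G_a$. Define the following linear functions of $x$, for $1\le a\le6$:

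$$\begin{aligned}
&s=\langle x\rangle,\qquad d_a=x^{(0)}-x^{(a)},\qquad u=\sum_{j=1}^5T_jd_j,\qquad z=u+\langle d_6\rangle\alpha,\\
&r_a=\langle x^{(0)}\rangle-\kappa\langle d_a\rangle-[a=6]\,\beta'u.
\end{aligned} \tag{7}$$

Define the rational matrix $A$ by

$$Ax=\begin{cases}
s\mathbf 1+z&\text{on each of }G_0,\dots,G_6,\\
r_a&\text{at each sensor of }R_a,\\
s-\dfrac mL\displaystyle\sum_{a=1}^6(r_a-s)&\text{at each remaining sensor.}
\end{cases} \tag{8}$$

**Lemma 4.2.** The matrix $A$ satisfies (4).

*Proof.* Since $\mathbf 1'z=0$, summing (8) gives $\langle Ax\rangle=s$. At $x=\mathbf 1$ we have $z=0$ and $r_a=s=1$, so $A\mathbf 1=\mathbf 1$. Evaluating (7) at $Ax$ gives $d_a=0$, $u=z=0$ and $r_a=s$. Hence $A^2x=s\mathbf 1$. □

**Lemma 4.3.** If $\beta'T_\sigma\alpha>0$ for a nonempty word $\sigma=a_1\cdots a_\ell$, then (b) fails.

*Proof.* Define

$$O_0=\{6\},\qquad O_k=\{a_k\}\ \ (1\le k<\ell),\qquad O_\ell=\{a_\ell,6\},\qquad O_{-1}=O_{\ell+1}=\emptyset.$$

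Start from $x_0=\mathbf 1$. At time $k=0,\dots,\ell+1$, give gain $\gamma$ to the sensors in $G_a$ for $a\in O_k$, and to those in $R_a$ for $a\in O_{k-1}$. All other gains are zero. Let $s_k,u_k,z_k$ denote the values of (7) at $x_k$.

At $x_{k+1}$ we have $d_a=\gamma(s_k\mathbf 1+z_k)$ for $a\in O_k$, and $d_a=0$ otherwise. It follows that $u_1=0$ and $z_1=\gamma\alpha$. Further, $u_{k+1}=\gamma T_{a_k}z_k$ for $1\le k\le\ell$, and $z_{k+1}=u_{k+1}$ for $1\le k<\ell$. Thus

$$u_{\ell+1}=\gamma^{\ell+1}T_\sigma\alpha.$$

If $a\in O_k$, the group $G_a$ subtracts $7\gamma s_k$ from the sum of the errors at time $k$. At time $k+1$, the input of $R_a$ is

$$(1-\kappa\gamma)s_k-[a=6]\,\beta'u_{k+1}=-\frac7ms_k-[a=6]\,\beta'u_{k+1}.$$

So $R_a$ adds $7\gamma s_k+[a=6]\,m\gamma\beta'u_{k+1}$ to the sum. All the terms $7\gamma s_k$ cancel, and

$$N\langle x_{\ell+2}\rangle=N+m\gamma^{\ell+2}\beta'T_\sigma\alpha>N.\qquad\square$$

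The converse has to cover all gain sequences, including those that treat the members of a group differently.

**Lemma 4.4.** If $\beta'T_\sigma\alpha\le0$ for every nonempty word $\sigma$, then (b) holds.

*Proof.* For $v\in\mathbb R^7$, put

$$H(v)=\sum_{\sigma\text{ nonempty}}(\beta'T_\sigma v)_+,\qquad H_0(v)=(\beta'v)_++H(v).$$

Both functions are non-negative, subadditive and positively homogeneous. They satisfy

$$H(v)\le\delta\sum_{\ell\ge1}(5\delta)^\ell\|v\|_1\le\delta\|v\|_1,\qquad H(v)=\sum_{a=1}^5H_0(T_av),\qquad H(\alpha)=0. \tag{9}$$

Define

$$U(x)=s+\frac mN\Big(\gamma\sum_{a=1}^6(r_a)_-+H(z)\Big),$$

$$\mathcal K=\Big\{x:\ U(x)\le1,\ \ U(-x)\le1,\ \ \|z\|_\infty\le\tfrac14,\ \ \max_a|r_a|\le4\Big\}.$$

Then $\mathbf 1\in\mathcal K=-\mathcal K$, and $|s|\le1$ on $\mathcal K$. It therefore suffices to prove that $x^+=F(p)x\in\mathcal K$ whenever $x\in\mathcal K$ and $p\in[0,\gamma]^N$. A superscript $+$ will denote the value of a quantity at $x^+$.

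Let $w=s\mathbf 1+z$, so that $\|w\|_\infty\le5/4$. Let $c_a=\operatorname{diag}(p^{(a)})w$ be the correction made by $G_a$. Then $d_a^+=c_a-c_0$ and $\|d_a^+\|_\infty\le5\gamma/4$. Since $\kappa\gamma\le2$ and $\delta\le1/70$,

$$\|z^+\|_\infty\le6\delta\cdot\tfrac54\le\tfrac14,\qquad |r_a^+|\le\tfrac54+\tfrac52+\tfrac14=4.$$

These are two of the required bounds. They also imply

$$U(\pm x^+)\le\pm s^++25m/N. \tag{10}$$

The sensors in $R_1\cup\dots\cup R_6$ contribute at most $24m/N$ to $s^+$ in absolute value. Every other sensor has input within $1/4$ of $s$, because $\|z\|_\infty\le1/4$ and $30m/L<1/4$. By symmetry we may assume $s\ge0$, and there are two cases.

(i) If $s\le1/2$, then (10) gives $U(\pm x^+)\le3/4+49m/N<1$.

(ii) If $s>1/2$, all inputs outside the groups $R_a$ are positive. As the gains are at most $1$, the corresponding entries of $x^+$ are non-negative. Hence $U(-x^+)\le49m/N<1$. We finish by proving that $U(x^+)\le U(x)$ in this case.

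Put $C_a=\mathbf 1'c_a\ge0$. Dropping the non-negative corrections made outside $G_0,\dots,G_6$, we have

$$Ns^+\le Ns-\sum_{a=0}^6C_a+m\gamma\sum_{a=1}^6(r_a)_-. \tag{11}$$

Since $0\le c_a\le\gamma w$ entrywise and $\mathbf 1'w=7s$, the $\ell_1$-distance from $c_a$ to the set $\{0,\gamma w\}$ is

$$D_a=\min\{C_a,\ 7\gamma s-C_a\}.$$

So we can write $c_a=t_aw+f_a$ with $t_a\in\{0,\gamma\}$ and $\|f_a\|_1=D_a$.

We first bound the refunds. By (7),

$$r_a^+=s+(\kappa-1)C_0/7-\kappa C_a/7-[a=6]\,\beta'u^+.$$

Here $\kappa\ge1$, and $m\ge7$ gives

$$m\gamma(\kappa C_a/7-s)=C_a-\frac m7(7\gamma s-C_a)\le C_a-D_a.$$

Since $C_a-D_a\ge0$ and $\gamma\le1$, it follows that

$$m\gamma\sum_{a=1}^6(r_a^+)_-\le\sum_{a=1}^6(C_a-D_a)+m(\beta'u^+)_+. \tag{12}$$

We next bound the effect of the deviations $f_a$ and $c_0$. As $T_a\mathbf 1=0$,

$$u^+=\sum_{a=1}^5(t_aT_az+T_af_a-T_ac_0),\qquad z^+=u^++\frac{C_6-C_0}{7}\,\alpha.$$

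Subadditivity, $t_a\le1$ and (9) give

$$H_0(u^+)\le H(z)+\sum_{a=1}^5H(f_a)+H(-c_0)\le H(z)+\delta\sum_{a=1}^5D_a+\delta C_0.$$

Also $H(z^+)\le H(u^+)+\delta C_0$, because $C_6\ge0$ and $H(\alpha)=0$. Therefore

$$(\beta'u^+)_++H(z^+)\le H(z)+\delta\sum_{a=1}^5D_a+2\delta C_0. \tag{13}$$

Adding (11), (12) and $m$ times (13), we obtain

$$N\big(U(x^+)-U(x)\big)\le-(1-2m\delta)C_0-(1-m\delta)\sum_{a=1}^6D_a\le0.\qquad\square$$

**Proof of Theorem 2.2.** Take $m=7$, which allows every $N\ge1400$. The matrix (8) is computable from the data of Lemma 4.1 and satisfies (4). By Lemmas 4.3 and 4.4 and Theorem 2.1, it is $\gamma$-stable if and only if no nonempty word has $\beta'T_\sigma\alpha>0$. This proves the first assertion.

Now let $\gamma=1$ and let $m\ge7$ be arbitrary. As linear functions of $x$, both $\beta'u$ and each entry of $z$ have absolute coefficients summing to at most $12\delta$. Moreover,

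$$r_a=\Big(1+\frac7m\Big)\langle x^{(a)}\rangle-\frac7m\langle x^{(0)}\rangle-[a=6]\,\beta'u,$$

whose absolute coefficients sum to at most $4$. Hence every row of (8) satisfies $\sum_j(a_{ij})_-\le\max\{9/m,\ 30m/L\}$. Choosing first $m$ and then $N$ large gives the second assertion. □

**Proof of Corollary 2.1.** The products in question form $\mathcal P_1$. For $A$ satisfying (4), this set is bounded if $A$ is $1$-stable, by Theorem 2.1. Otherwise it contains a matrix of spectral radius greater than $1$, by Lemma 3.2. Now apply Theorem 2.2. □

## 5. PROOF OF THEOREM 2.3

We use the gap form of MAX-CUT (see [17]). There are rationals $0<a<b\le1$ for which it is NP-hard to distinguish multigraphs with a cut containing at least the fraction $b$ of the edges from those in which every cut contains at most the fraction $a$.

The next lemma adapts the approach of Bhaskara and Vijayaraghavan [18] to matrix $p$-norms: force nearly equal magnitudes, then amplify the gap by tensor powers. We include a proof because we need the particular form of alternative (ii).

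**Lemma 5.1.** For each fixed rational $\omega>0$, it is NP-hard to distinguish the following alternatives for a rational $R\times n$ matrix $Q$:

(i) $\sum_l(Q\xi)_l^4\le\omega\sum_j\xi_j^4$ for all $\xi\in\mathbb R^n$;

(ii) for some $\xi\in\{-1,1\}^n$, more than $n$ entries of $Q\xi$ have absolute value $1$.

*Proof.* Fix a rational $a_1\in(a,b)$, and choose $C$ such that $(a^{1/4}+\Delta^{1/4})^4\le a_1+C\Delta$ for all $\Delta\ge0$. Fix a rational $\eta\in(0,1)$ with $\eta C\le3(1-\eta)/8$, and put

$$\nu_0=\eta a_1+\frac{1-\eta}2<\nu_1=\eta b+\frac{1-\eta}2.$$

Given a multigraph without isolated vertices, replace each edge by two opposite arcs. For a vector $\xi$ indexed by the arcs, let $f(v)$ be the mean of $\xi$ over the arcs leaving $v$. Define a matrix $Q_0$, repeating rows as necessary, so that a uniformly chosen entry of $Q_0\xi$ is:

- with probability $\eta$, the value $(f(v)-f(w))/2$ for a uniform arc $(v,w)$;
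- with probability $1-\eta$, the value $(f(v)\pm f(w))/2$, where $v,w$ are the tails of two independent uniform arcs and the sign is uniform.

This matrix has polynomial size. If there is a cut of fraction at least $b$, give each arc the sign of the side containing its tail. Then at least the fraction $\nu_1$ of the entries of $Q_0\xi$ equal $\pm1$.

Suppose instead that every cut has fraction at most $a$. We claim that

$$\langle(Q_0\xi)^4\rangle\le\nu_0\langle\xi^4\rangle\quad\text{for all }\xi, \tag{14}$$

with powers taken entrywise. Let $E$ denote expectation over the tail of a uniform arc. The case $f=0$ is trivial, so normalize $Ef^2=1$ and put $\Delta=Ef^4-1=E(f^2-1)^2$. Let $\chi\in\{-1,1\}$ be the sign of $f$, chosen arbitrarily at zeros. Then

$$E(f-\chi)^4=E(|f|-1)^4\le\Delta.$$

By Minkowski's inequality, the entries of the first kind have mean fourth power at most $(a^{1/4}+\Delta^{1/4})^4$. Those of the second kind have mean fourth power $(2Ef^4+6)/16=1/2+\Delta/8$. Thus

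$$\langle(Q_0\xi)^4\rangle\le\nu_0+\Big(\eta C+\frac{1-\eta}8\Big)\Delta\le\nu_0(1+\Delta).$$

Jensen's inequality gives $1+\Delta=Ef^4\le\langle\xi^4\rangle$, which proves (14).

Choose a fixed $K$ with $(\nu_1/\nu_0)^K>1/\omega$, and form $Q_0^{\otimes K}$. In the small-cut case, applying (14) to one tensor factor at a time gives the same inequality with $\nu_0^K$. In the large-cut case, $\xi^{\otimes K}$ produces at least the fraction $\nu_1^K$ of entries $\pm1$.

Both properties are preserved if all rows are repeated equally often. They are also preserved if each column is replaced by $k$ copies divided by $k$, by Jensen's inequality. With polynomial enlargement we can thus obtain an $R\times n$ matrix $Q$ with $n/R=\nu_0^K/\omega$. The small-cut case gives (i). The large-cut case gives (ii), since $R\nu_1^K>n$. □

**Proof of Theorem 2.3.** Take $Q$ from Lemma 5.1 with $\omega=\varepsilon^4/64$. Use $N=2n+4R$ sensors: a first layer of $n$ pairs $(j,\pm)$, a second layer of $R$ pairs $(l,\pm)$, and $2R$ further sensors. Let $x_\oplus,x_\ominus\in\mathbb R^n$ be the restrictions of $x$ to the plus and minus sensors of the first layer, and put

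$$s=\langle x\rangle,\qquad t=\frac2\varepsilon\,Q(x_\ominus-x_\oplus).$$

Let $Ax$ equal $s\pm t_l$ at the second-layer sensor $(l,\pm)$, and $s$ everywhere else. Then $A$ preserves the mean, and $t$ vanishes at $\mathbf 1$ and at $Ax$. So (4) holds.

Assume alternative (i). Since $|s+t_l|+|s-t_l|=2\max\{|s|,|t_l|\}$, we have

$$V(x)\triangleq\|Ax\|_1=N|s|+2\sum_l(|t_l|-|s|)_+.$$

Let $p\in[0,1]^N$, $c=\operatorname{diag}(p)Ax$ and $x^+=Ax-c$. Then

$$N|s^+|\le\|x^+\|_1=V(x)-\|c\|_1,\qquad |s^+-s|\le\|c\|_1/N.$$

Furthermore, $t^+=(2s/\varepsilon)Q\xi$, where $\xi=p_\oplus-p_\ominus\in[-1,1]^n$. Using $(v-1)_+\le v^4$ for $v\ge0$, we get

$$\sum_l(|t_l^+|-|s|)_+\le\frac{16|s|}{\varepsilon^4}\sum_l(Q\xi)_l^4\le\frac{|s|}4\sum_j|\xi_j|\le\frac{\|c\|_1}4.$$

Consequently,

$$V(x^+)\le V(x)-\|c\|_1+\frac12\|c\|_1+\frac{2R}N\|c\|_1\le V(x).$$

Since $V(\mathbf 1)=N$ and $N|s|\le V(x)$, statement (b) holds with $\gamma=1$. Thus $\mu^*(A)\ge1$.

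Assume alternative (ii), with sign vector $\xi$, and start from $\mathbf 1$. At the first step, give gain $\varepsilon$ only to the first-layer sensors $(j,\xi_j)$. The sum of the errors falls by $n\varepsilon$, and the new state has $s\le1$ and $t=2Q\xi$. More than $n$ second-layer sensors now have input $s-2\le-1$. Giving gain $\varepsilon$ only to these sensors raises the sum by more than $n\varepsilon$. Hence (b) fails with $\gamma=\varepsilon$, and $\mu^*(A)\le\varepsilon$.

Finally, an approximation within a factor $C$ would distinguish the two cases when $\varepsilon<C^{-2}$. □

## 6. NUMERICAL EXAMPLE

The refund mechanism can be seen with three sensors, where all the computations are exact. Let $\mu_i=3/4$ and

$$A=\frac13\begin{pmatrix}7&-5&1\\7&-5&1\\-11&13&1\end{pmatrix}.$$

With $s=\langle x\rangle$ and $d=x^1-x^2$, we have $Ax=(s+2d,\ s+2d,\ s-4d)'$, so (4) holds.

At each time, let one of the sensors 2 and 3 have regressor $\sqrt2$, and hence gain $1/2$, while the other regressors vanish. Condition 2.2 holds with $h=1$ and $\lambda_k=1/9$. The two possible updates are

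$$\text{sensor 2: }(s,d)\mapsto\Big(\frac{5s-2d}6,\ \frac{s+2d}2\Big),\qquad \text{sensor 3: }(s,d)\mapsto\Big(\frac{5s+4d}6,\ 0\Big).$$

(i) Suppose the active sensor is chosen by independent fair coin tosses. The positive definite form $9s^2+6sd+4d^2$ then decreases in conditional expectation by $s^2-sd/2+d^2/2$, which is also positive definite. The filter is $L_2$-exponentially stable.

(ii) Suppose the two sensors alternate. Then $(1,0)\mapsto(5/6,1/2)\mapsto(37/36,0)$. The average error grows by the factor $37/36$ every two steps, although the excitation level is the same as in (i).

## 7. CONCLUDING REMARKS

For a scalar parameter, we have characterized the averaging matrices that make DLMS stable under all jointly exciting signals. A shrink property in some norm is necessary as well as sufficient. Symmetry or non-negativity supplies such a norm at once. Without them, its existence is undecidable, and the critical step size is NP-hard to approximate within any constant factor.

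Our constructions use dense networks, and the number $1400$ has not been optimized. What is the smallest network size for which the problem is undecidable? Does undecidability persist on graphs of small degree? Is stability decidable at one prescribed step size when unbounded regressors are allowed, so that the gains can approach that step size?
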